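# Which Distribution Does the Robust Wasserstein GAN Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Wasserstein GAN of Balaji, Chellappa and Feizi may reweight its training data within a $\chi^2$ ball. Its population loss therefore vanishes on the whole ball, which contains the corrupted distribution along with the clean one. We determine which point of the ball is learned. As the sample grows, every well-trained generator that is too small to memorize the data converges to the same distribution, apart from one degenerate case that we characterize. The limit reweights each point by a universal function of the local data density, and the distance of an outlier from the clean data plays no role. With the recommended budget, diffuse noise is removed exactly, even when it overlaps the data. Duplicated or low-dimensional outliers are amplified, however far away they lie. On clean data, everything below a positive density threshold is deleted. We also obtain the exact asymptotic training loss, in every dimension and without smoothness or moment assumptions.

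## 1 Introduction

A Wasserstein GAN [2] has to account for all of its training data, including the corrupted part. Balaji, Chellappa and Feizi [1] relax this requirement by letting the learner reweight the data, subject to a bound $\rho$ on the $\chi^2$-divergence. They model outliers as samples far from the clean distribution, and show experimentally that their GAN gives such samples low weight.

The population objective cannot explain this behaviour. A sufficiently rich generator attains zero loss at every distribution within divergence $\rho$ of the data. With the budget recommended in [1], the clean distribution has zero loss. So does the corrupted one, and so does the one in which the share of outliers is doubled. Which of these does training select?

We show that the tie is broken by the gaps between samples. A generator that cannot memorize places its mass between the training points, and pays to transport it to them. With $n$ samples of local dimension $d$ and density $p$, the gaps have size about $(np)^{-1/d}$. This cost vanishes as $n$ grows, but it is the only cost left, so it determines the limit.

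Our main theorem identifies that limit. It does not depend on the architecture, and has the form

$$
\frac{dQ^*}{dP}(x)=\frac1Z\,\Phi\big(h_*\,p(x)^{1/d}\big).
$$

Here $P$ is the data distribution, $h_*$ solves a scalar equation, and $\Phi$ depends only on $d$. Up to a factor that is about $1.28$ for $d=2$ and tends to one exponentially in $d$, the weight equals $(1-(\tau/p)^{1/d})_+/Z$ for a threshold $\tau>0$. Thus the method treats a sample as an outlier when its neighbourhood is sparse. We work out the consequences for diffuse noise, concentrated outliers and clean data.

## 2 Background on Robust Optimal Transport

Let $X_1,\dots,X_n$ be i.i.d. from a probability measure $P$ on $\mathbb R^D$, with empirical measure $P_n$. Write $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(P)$ and $L^2(P_n)$, and $\mathcal W$ for the Wasserstein-1 distance. Fix $\rho>0$ and put $\beta=1+2\rho$. For $Q$ with a finite first moment, the one-sided robust loss of [1] is

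$$
L_n(Q)=\mathcal W^{rob}_{\rho,0}(P_n,Q)=\min\Big\{\mathcal W(wP_n,Q):\ w\ge0,\ \textstyle\int w\,dP_n=1,\ \|w\|_n^2\le\beta\Big\}.
$$

For a known outlier fraction $\gamma$, the *recommended budget* of [1] is $\rho=\gamma/(2(1-\gamma))$, that is, $\beta=1/(1-\gamma)$.

**Duality:** Let $\mathcal L_n$ be the set of nonnegative $n^{1/d}$-Lipschitz functions on $\mathbb R^D$, where $d$ is fixed below. Eliminating the weights from the dual of [1], as is standard in distributionally robust optimization [9], gives

$$
n^{1/d}L_n(Q)=\sup_{\phi\in\mathcal L_n}\Big(\int\phi\,dQ-\sqrt\beta\,\|\phi\|_n\Big).\tag{1}
$$

The strongest guarantees we know for robust Wasserstein GANs are the minimax bounds of Nietert, Cummings and Goldfeld [3], who use partial transport. These bound the error of every minimizer without saying which one is chosen. Xu, Chen and Huang [4] analyze a Wasserstein filter under geometric conditions on the outliers. The closest probabilistic work is by del Barrio and Matrán [5]. They prove that an optimally trimmed uniform sample is at distance of order $n^{-1/d}$ from its law, following the discovery of an overfitting effect in [6]. Their target is fixed, whereas ours is optimized. Bourne, Schmitzer and Wirth [7] find asymptotic point densities for deterministic unbalanced quantization, and Cui et al. [8] observe experimentally that partial transport down-weights low-density data. To our knowledge, no earlier work identifies the limit of the trained model. Our proofs borrow Poisson tiling ideas from random matching [10, 11], the blowing-up lemma [12] and Stone's cone argument [13].

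## 3 Selection by Robust Optimal Transport

**Data Model:** Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. We assume that for some integer $1\le d\le D$ the limit

$$
p(x)=\lim_{r\to0}\frac{P(B(x,r))}{\omega_dr^d}\in[0,\infty]
$$

exists $P$-almost everywhere, and that

$$
P(p=\infty)\le1/\beta<P(p>0).\tag{2}
$$

This covers every finite mixture of densities on $C^1$ submanifolds whose atoms have total mass at most $1/\beta$. For such a mixture, $d$ is the least integer for which the components of dimension at most $d$ have mass above $1/\beta$. Then $p=\infty$ on components of lower dimension and $p=0$ on those of higher dimension. We write $\theta=p^{1/d}$.

**Generator Model:** The trained model $\hat Q_n$ belongs to a deterministic class $\mathcal G_n$. We impose two conditions.

- **(G1) No memorization.** For each $\epsilon>0$, the class $\mathcal G_n$ is covered by $e^{o(n)}$ Wasserstein balls of radius $\epsilon n^{-1/d}$.
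- **(G2) Good training.** For each fixed $Q$, we have $L_n(\hat Q_n)\le L_n(Q)+o_P(n^{-1/d})$.

Section 3.3 verifies both conditions for ReLU networks.

### 3.1 A Universal Weight Profile

Let $\Pi$ be a unit-intensity Poisson process on $\mathbb R^d$, and let $\Pi^0=\Pi\cup\{0\}$. A *critic rule* is a bounded measurable function $F\ge0$ of locally finite sets $\xi\subset\mathbb R^d$ such that $y\mapsto F(\xi-y)$ is always 1-Lipschitz. Define

$$
N(t)=\inf\Big\{\big(\mathbb E F(\Pi^0)^2\big)^{1/2}:\ F\text{ a critic rule},\ \mathbb EF(\Pi)\ge t\Big\}.
$$

This measures how small a critic can be on the data while having mean $t$ in space.

Two classical constants appear. The first is $\kappa=\Gamma(1+1/d)\,\omega_d^{-1/d}$, the mean distance from the origin to $\Pi$. The second is $V=V_d$, the second moment of the volume of the Voronoi cell of $0$ in $\Pi^0$. One has $V_1=1.5$, $V_2\approx1.28$ and $V_3\approx1.18$ [15], and $V_d\to1$ exponentially fast [16].

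**Theorem 1.** *The function $N$ is convex and 1-Lipschitz, vanishes for $t\le\kappa$, and is $C^1$ for $t>\kappa$. Moreover $N'(\kappa+)=V^{-1/2}$ and $N(t)/t\to1$ as $t\to\infty$. Put $\Phi(t)=N(t)N'(t)/t$ for $t>\kappa$, with $\Phi=0$ on $[0,\kappa]$ and $\Phi(\infty)=1$. Then $\Phi$ is strictly increasing on $[\kappa,\infty]$, and*

$$
V^{-1}(1-\kappa/t)_+\le\Phi(t)\le(1-\kappa/t)_+ .\tag{3}
$$

### 3.2 The Limit Distribution

Put $N_\theta(h)=N(\theta h)/\theta$, with $N_0(h)=0$ and $N_\infty(h)=h$. Define

$$
S(h)=\|N_\theta(h)\|,\qquad Z(h)=\int\Phi(h\theta)\,dP,\qquad \Lambda=\sup_{h\ge0}\big(h-\sqrt\beta\,S(h)\big).
$$

Let $\bar p$ be the $P$-essential supremum of $p$, and let $h_0=\kappa\,\bar p^{-1/d}$. Finally, set $m=P(p=\infty)$ if $\bar p=\infty$, and $m=P(p=\bar p)/V$ otherwise. For an ordinary density without a flat top, $m=0$.

**Theorem 2.** *Assume the data model, (G1) and (G2). Then $n^{1/d}L_n(\hat Q_n)\to\Lambda<\infty$ in probability, and the following holds.*

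*(a) If $m<1/\beta$, the equation $S(h)=\sqrt\beta\,hZ(h)$ has a solution $h_*>h_0$. For any such solution, $\hat Q_n$ converges weakly in probability to*

$$
Q^*=\frac{\Phi(h_*\theta)}{Z(h_*)}\,P .
$$

*(b) If $m=1/\beta$, then $\hat Q_n$ converges weakly in probability to $Q^*=P(\,\cdot\mid p=\bar p)$.*

*(c) If $m>1/\beta$, which forces $\bar p<\infty$, the limit is not determined. For infinitely many $Q$, the constant sequence $\hat Q_n=Q$ satisfies (G1) and (G2).*

Since the loss tends to zero, the optimally reweighted sample also converges to $Q^*$ in cases (a) and (b). In [1], the weights are read as showing how hard a sample is to generate. Theorem 2 shows that their local average is asymptotically a function of $p$ alone.

### 3.3 Do neural generators satisfy the assumptions?

Fix $0<\alpha<1/2$. Let $\mathcal G_n$ consist of the laws of $G(z)$, where $z$ is uniform on $[0,1]^{D+1}$. Here $G$ ranges over ReLU networks of width at most $n^\alpha$ and depth at most $\log^2n$, with parameters in $[-n^3,n^3]$.

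**Theorem 3.** *Let $P$ be a finite mixture of mutually singular components, each with a positive continuous density on a smooth embedded submanifold, and assume (2). If $\hat Q_n$ minimizes $L_n$ over $\mathcal G_n$ up to $o(n^{-1/d})$, then (G1) and (G2) hold.*

**Sharpness of (G1):** One cannot replace $e^{o(n)}$ by $e^{O(n)}$. Let $P$ have a bounded density on $[0,1]^d$, so that $\Lambda\ge h_0>0$. Round the sample to a grid of spacing $\epsilon n^{-1/d}$, with $\epsilon\sqrt d<\Lambda$. The resulting measure takes $e^{O(n)}$ possible values and satisfies (G2), by Proposition 1 below. It converges to $P$.

## 4 Applications

Throughout this section (G1) and (G2) hold, and corrupted data have law $P=(1-\gamma)P^c+\gamma P^a$ with $0<\gamma<1$.

**Diffuse outliers:** Noise that fills the ambient space is removed completely. It need not be separated from the data, and it may form the majority.

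**Corollary 1.** *Let $P^c$ be singular and $P^a$ absolutely continuous with respect to Lebesgue measure, and take $d=D$. With the recommended budget, $Q^*=P^c$.*

**Concentrated outliers:** If the outliers are copies of one point, or lie near no more than a lower-dimensional set in the exact sense below, the effect is reversed.

**Corollary 2.** *Let $P^c$ have a density on a $d$-dimensional $C^1$ submanifold, and let $P^a$ be an atom or have a density on a $C^1$ submanifold of lower dimension. Suppose $\gamma<1/\beta$. Then $Q^*$ contains $P^a$ with a share*

$$
\gamma'\ge(1+2\rho)\,\gamma
$$

*that does not depend on $P^a$. If $P^c$ is uniform and the budget is the recommended one, then*

$$
\gamma^2-(V_d-1)\gamma\le(\gamma'-\gamma)^2\le\gamma^2 .
$$

In the last case the outlier share tends to $2\gamma$ as $d$ grows. Moving the outliers further away changes nothing.

**Clean datasets:** Without outliers, the budget is spent on a bias that persists as $n\to\infty$.

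**Corollary 3.** *Let $P$ have a density $p$ on a $d$-dimensional $C^1$ submanifold, with $m<1/\beta$. Then $Q^*=P$ if and only if $P$ is uniform on some set. The limit gives no mass to $\{p\le\tau\}$, where $\tau=(\kappa/h_*)^d>0$, and*

$$
\beta/V_d\le\|dQ^*/dP\|^2\le\beta .
$$

For example, Gaussian data produce a compactly supported model. In high dimension, the bias uses essentially the whole budget.

## 5 Conclusion

The robust Wasserstein GAN selects among its population minimizers by local dimension first and by local density second. Our results concern exact Lipschitz critics, near-global minimizers and $n\to\infty$ in a fixed dimension. They give no rate of convergence and do not describe training dynamics.

This matters for interpreting the experiments of [1]. Their removal of uniform noise agrees with Corollary 1. They also remove MNIST images from CIFAR-10, although MNIST is estimated to have the lower intrinsic dimension [18]. If the manifold model and those estimates are accurate, Corollary 2 points to finite samples, architecture or optimization as the cause of that success.

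## 6 Broader Impact

Rare groups in a dataset often occupy low-density regions, which this objective deletes in the limit. Repeated records are favoured, and an attacker could exploit this. Both effects are reasons to inspect the learned weights and to deduplicate data before training.

## References

1. Y. Balaji, R. Chellappa, S. Feizi. Robust optimal transport with applications in generative modeling and domain adaptation. arXiv:2010.05862.
2. M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.
3. S. Nietert, R. Cummings, Z. Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237.
4. Y. Xu, Z. Chen, J. Huang. Wasserstein filtering: a sample selection method for robust distribution learning. arXiv:2608.13418.
5. E. del Barrio, C. Matrán. The empirical cost of optimal incomplete transportation. *Ann. Probab.* 41, 2013.
6. P. Álvarez-Esteban, E. del Barrio, J. Cuesta-Albertos, C. Matrán. Similarity of samples and trimming. *Bernoulli* 18, 2012.
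7. D. Bourne, B. Schmitzer, B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.
8. X. Cui et al. Geometry-aware dataset condensation for diffusion model training. arXiv:2606.05883.
9. J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49, 2021.
10. F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. *Sém. Probab.* XLV, 2013.
11. M. Huesmann, K.-T. Sturm. Optimal transport from Lebesgue to Poisson. *Ann. Probab.* 41, 2013.
12. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.
13. C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.
14. D. Preiss. Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. Math.* 125, 1987.
15. E. Gilbert. Random subdivisions of space into crystals. *Ann. Math. Statist.* 33, 1962.
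16. K. Alishahi, M. Sharifitabar. Volume degeneracy of the typical cell and the chord length distribution for Poisson–Voronoi tessellations in high dimensions. *Adv. Appl. Probab.* 40, 2008.
17. J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 2020.
18. P. Pope, C. Zhu, A. Abdelkader, M. Goldblum, T. Goldstein. The intrinsic dimension of images and its impact on learning. *ICLR*, 2021.

## A Proofs

We write $A_n\le B_n+o_P(1)$ when $(A_n-B_n)_+\to0$ in probability. Note that $L_n(Q)$ is continuous in the sample and 1-Lipschitz in $Q$ for $\mathcal W$.

### Duality

The supremum of $\int f\,dQ-\int wf\,dP_n$ over 1-Lipschitz $f$ is $\mathcal W(wP_n,Q)$ if $\int w\,dP_n=1$. Otherwise it is infinite, as one sees by taking $f$ constant. We may therefore minimize over the compact convex set $\{w\ge0:\|w\|_n^2\le\beta\}$. The minimax theorem gives

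$$
L_n(Q)=\sup_f\Big(\int f\,dQ-\sqrt\beta\,\|f_+\|_n\Big).
$$

Replacing $f$ by $f_+$ and rescaling proves (1).

### The weight profile

**Proof of Theorem 1:** Critic rules are closed under averaging and under $F\mapsto(F+\delta)_+$ for real $\delta$. Hence $N$ is convex, nondecreasing and 1-Lipschitz, and

$$
N(t+\delta)^2+N(t-\delta)^2\le2N(t)^2+2\delta^2 .
$$

The convex function $N^2$ therefore has no corners and is $C^1$. The rules $\min(M,\operatorname{dist}(0,\xi))$, with $M\to\infty$, show that $N(\kappa)=0$.

Let $x_*$ be the point of $\Pi$ nearest to the origin. Let $v$ be the volume of the cell of $0$ in $\Pi^0$, which has all moments. The Mecke formula gives $\mathbb Eg(\Pi-x_*)=\mathbb E[v\,g(\Pi^0)]$ for $g\ge0$. Since $F(\Pi)\le F(\Pi-x_*)+|x_*|$, Cauchy–Schwarz and Hölder yield

$$
\mathbb EF(\Pi)\le\kappa+\sqrt V\|F(\Pi^0)\|_2,\qquad \|F(\Pi)\|_{3/2}\le c_d\big(1+\|F(\Pi^0)\|_2\big).\tag{4}
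$$

In particular, $N(t)\ge(t-\kappa)/\sqrt V$.

For the reverse bound at $\kappa$, let $v_x$ be the volume of the cell of $x$ in $\xi$. Use the rules $F(\xi)=\min(M,\inf_{x\in\xi}(|x|+\delta v_x))$, which satisfy $F(\Pi^0)\le\delta v$. As $M\to\infty$, their means increase to $\mathbb E\inf_{x\in\Pi}(|x|+\delta v_x)$. By dominated convergence and $\mathbb Ev_{x_*}=V$, this equals $\kappa+\delta V+o(\delta)$. Thus $N(\kappa+\delta V+o(\delta))\le\delta\sqrt V$, and $N'(\kappa+)=V^{-1/2}$.

Next let $C$ be a cube containing the origin, with $k$ points of $\Pi$. We have

$$
kF(\Pi)\le\sum_{x\in\Pi\cap C}F(\Pi-x)+k\operatorname{diam}C .
$$

Take expectations, divide by $|C|$, and use Hölder with (4). This gives

$$
t\le N(t)+\operatorname{diam}C+c_d\,\big\|k/|C|-1\big\|_3\,(1+N(t)).
$$

The $L^3$ norm tends to zero as $C$ grows, so $N(t)/t\to1$.

Finally, for $t>\kappa$ both $N'(t)$ and $N(t)/(t-\kappa)$ are nondecreasing and lie in $[V^{-1/2},1]$. Their product with $1-\kappa/t$ is $\Phi(t)$. This proves (3) and strict monotonicity. ∎

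We record some consequences. By scaling, $N_\theta$ is the infimum defining $N$ for a Poisson process of intensity $\theta^d$. It is convex and 1-Lipschitz in $h$, and

$$
\partial_hN_\theta(h)^2=2h\Phi(\theta h),\qquad h\le\sqrt VN_\theta(h)+\kappa/\theta\quad(\theta>0).\tag{5}
$$

Since $0\le N'(t)-N(t)/t\le1$, the function $N_\theta(h)$ is nondecreasing in $\theta$, and for $\epsilon\le1/2$,

$$
N_\theta(h)\le N_{(1-\epsilon)\theta}(h)+2\epsilon h .\tag{6}
$$

### Decomposing the data

**Lemma 1.** *Let $g$ be bounded and measurable, and let $0<\epsilon<1/2$. There are disjoint compact sets $K_0,K_\infty,K_1,\dots,K_J$ of total mass at least $1-\epsilon$ with the following properties.*

1. *$K_0\subset\{p=0\}$, and $\sup_yP(K_0\cap B(y,r))=o(r^d)$.*
2. *$K_\infty\subset\{p=\infty\}$, and it is covered by $o(r^{-d})$ balls of radius $r$.*
3. *For $1\le j\le J$, the function $g$ oscillates by at most $\epsilon$ on $K_j$, and $(1-\epsilon)\theta_j\le\theta\le\theta_j$ there for some $\theta_j\in(0,\infty)$. An orthogonal projection $\pi_j$ onto a $d$-plane satisfies $|x-x'|\le(1+\epsilon)|\pi_jx-\pi_jx'|$ on $K_j$. The image of $P|_{K_j}$ has density in $[(1-\epsilon)\theta_j^d,\theta_j^d]$ on $A_j=\pi_jK_j$.*

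**Proof:** By Egorov's theorem, choose $K_0$ and $K_\infty$ on which the limit defining $p$ is uniform. Property 1 follows by doubling the radius, and property 2 by packing.

The restriction of $P$ to $\{0<p<\infty\}$ has density $p$ almost everywhere, by Besicovitch differentiation. Preiss's theorem [14] states that a measure with almost everywhere positive and finite $d$-density equals that density times $\mathcal H^d$ on a subset of countably many $C^1$ submanifolds of dimension $d$. Split these into patches with nearly constant tangent plane, and split further according to the values of $p$ and $g$. Keep finitely many pieces and use inner regularity. ∎

### Lower bound

**Proposition 1.** *Under (G1), every bounded Lipschitz function $h\ge0$ on $\mathbb R^D$ satisfies*

$$
\sup_{Q\in\mathcal G_n}\Big(\int h\,dQ-n^{1/d}L_n(Q)\Big)\le\sqrt\beta\,\|N_\theta(h)\|+o_P(1).
$$

**Proof:** We first build a random critic whose mean is nearly $h$ everywhere. We then show that a class satisfying (G1) cannot exploit its fluctuations. Constants in $O(\epsilon)$ depend only on $H=\sup h$.

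*Step 1: the critic.* Apply Lemma 1 with $g=h$, and put $h_j=\min_{K_j}h$. For $1\le j\le J$, choose a rule $F_j$ which, at intensity $\theta_j^d$, has $\mathbb EF_j(\Pi)\ge h_j$ and $\mathbb EF_j(\Pi^0)^2\le N_{\theta_j}(h_j)^2+\epsilon$.

Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson variable of mean $n$. The points $n^{1/d}\pi_jX_i$ with $i\le n'$ and $X_i\in K_j$ form a Poisson process of intensity at most $\theta_j^d$. Add independent points to obtain a homogeneous process $\xi_j$ of intensity $\theta_j^d$. Define

$$
\phi^j(y)=F_j(\xi_j-n^{1/d}\pi_jy),\qquad \phi^0(y)=\min\big(H,\ n^{1/d}\operatorname{dist}(y,K_0\cap\{X_1,\dots,X_n\})\big).
$$

These functions lie in $\mathcal L_n$ and are bounded by some $M\ge H$ independent of $n$.

By stationarity, $\mathbb E\phi^j(y)\ge h_j$ for all $y$. The Mecke formula and $\mathbb E|n'-n|\le\sqrt n$ give

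$$
\mathbb E\int_{K_j}(\phi^j)^2dP_n\le P(K_j)\big(N_{\theta_j}(h_j)^2+\epsilon\big)+o(1).
$$

Also, $\phi^0$ vanishes at the samples in $K_0$, and $\inf_y\mathbb E\phi^0(y)\to H$ by property 1.

Now choose disjoint open sets $U_j\supset K_j$ for $0\le j\le J$. Take them so small that $M^2\sum_jP(U_j\setminus K_j)\le\epsilon$, and that $h\le h_j+2\epsilon$ on $U_j$ for $j\ge1$. Let $\chi_j$ be Lipschitz cutoffs with values in $[0,1]$, supported in $U_j$ and equal to one on $K_j$. Put

$$
\phi_n=(1-\epsilon)\Big(\sum_{j=0}^J\chi_j\phi^j+\Big(1-\sum_{j=0}^J\chi_j\Big)h\Big).
$$

Its Lipschitz constant is at most $(1-\epsilon)(n^{1/d}+O(1))$. Using (6) and $N_\infty(h)=h$, we obtain for large $n$

$$
\phi_n\in\mathcal L_n,\quad\phi_n\le M,\quad \mathbb E\phi_n(y)\ge h(y)-O(\epsilon)\ \ \forall y,\quad \mathbb E\|\phi_n\|_n^2\le\|N_\theta(h)\|^2+O(\epsilon).\tag{7}
$$

*Step 2: uniformity.* Suppose the claimed bound is exceeded by $\delta>0$ with probability at least $\delta$, along a subsequence. Apply the pigeonhole principle to a fine net from (G1). It gives deterministic measures $Q_n$ and closed sets $E_n$ of samples, with probability $e^{-o(n)}$, on which

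$$
n^{1/d}L_n(Q_n)\le\int h\,dQ_n-\sqrt\beta\,\|N_\theta(h)\|-\delta/2 .\tag{8}
$$

Let $\Delta$ be the Hamming distance from $(X_1,\dots,X_n)$ to $E_n$. McDiarmid's inequality gives $\mathbb P(E_n)\le\exp(-2(\mathbb E\Delta)^2/n)$, so $\mathbb E\Delta=o(n)$.

Apply (1) to a nearest sample in $E_n$, with test function $\phi_n$. It shows that the right side of (8), which is deterministic, is at least

$$
\int\phi_n\,dQ_n-\sqrt\beta\,\big(\|\phi_n\|_n^2+M^2\Delta/n\big)^{1/2}.
$$

Take expectations and use Jensen's inequality with (7). For small $\epsilon$ and large $n$, this is a contradiction. ∎

### Upper bound

**Lemma 2.** *Let $a\ge0$ be bounded and measurable, and fix $M>0$. Put $\Psi(a,\theta)=\max_{0\le t\le M}(at-N_\theta(t)^2)$. Then*

$$
\sup_{\phi\in\mathcal L_n,\ \phi\le M}\Big(\int a\phi\,dP-\|\phi\|_n^2\Big)\le\int\Psi(a,\theta)\,dP+o_P(1).
$$

**Proof:** *Step 1: one cube.* Let $a$ and $\theta\in(0,\infty)$ be constants, let $\Pi$ have intensity $\theta^d$, and let $C=[0,R]^d$. Define

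$$
e_R=R^{-d}\,\mathbb E\sup_\varphi\Big(a\theta^d\int_C\varphi-\sum_{x\in\Pi\cap C}\varphi(x)^2\Big),
$$

where $\varphi:C\to[0,M]$ is 1-Lipschitz. We claim that $\limsup_{R\to\infty}e_R\le\theta^d\Psi(a,\theta)$.

From a countable dense family, choose measurably a function $\varphi_\xi$ that comes within $1$ of the supremum for the configuration $\xi$. Replace it by $\min(\varphi_\xi,\operatorname{dist}(\cdot,\partial C))$ and extend it by zero. This lowers the objective by at most $O(R^{d-1})$. Set $F(\xi)=R^{-d}\int_C\varphi_{\xi+z}(z)\,dz$. Then

$$
F(\xi-y)=R^{-d}\int_C\ \sum_{k\in\mathbb Z^d}\varphi_{\xi-u-Rk}(y-u-Rk)\,du .
$$

Each inner sum is 1-Lipschitz in $y$, so $F$ is a critic rule. Its mean is $t=R^{-d}\,\mathbb E\int_C\varphi_\Pi\in[0,M]$. By Jensen and Mecke,

$$
N_\theta(t)^2\le\mathbb EF(\Pi^0)^2\le(\theta R)^{-d}\,\mathbb E\sum_{x\in\Pi\cap C}\varphi_\Pi(x)^2 .
$$

Hence $e_R\le\theta^d(at-N_\theta(t)^2)+O(1/R)$, which proves the claim.

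*Step 2: summing over pieces.* By Efron–Stein, the supremum in the lemma has variance at most $M^4/n$, so it suffices to bound its expectation. Split both integrals over the sets of Lemma 1, applied with $g=a$. Constants in $O(\epsilon)$ depend only on $M$ and $\sup a$.

The leftover set contributes $O(\epsilon)$. The set $K_0$ contributes at most $\int_{K_0}aM\,dP=\int_{K_0}\Psi\,dP$.

Partition $K_\infty$ into $o(n)$ cells of diameter at most $\epsilon n^{-1/d}$. By Cauchy–Schwarz, the expected sum of $|P-P_n|$ over these cells is $o(1)$. So we may replace $P_n$ by $P$ on $K_\infty$, uniformly in $\phi$, at expected cost $O(\epsilon)+o(1)$. Then use $a\phi-\phi^2\le\Psi(a,\infty)$.

For $1\le j\le J$, take $\xi_j$ as in Proposition 1 and let $a_j=\sup_{K_j}a$. The expected number of added points in $n^{1/d}A_j$ is at most $2\epsilon nP(K_j)$. The function $\varphi(n^{1/d}\pi_jx)=\phi(x)/(1+\epsilon)$ is 1-Lipschitz on $n^{1/d}A_j$, and extends to the plane with values in $[0,M]$. Up to a uniform error of expectation $O(\epsilon)P(K_j)+o(1)$, the contribution of $K_j$ is at most

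$$
\frac1n\Big(a_j\theta_j^d\int_{n^{1/d}A_j}\varphi-\sum_{x\in\xi_j\cap n^{1/d}A_j}\varphi(x)^2\Big).
$$

Since $A_j$ is compact, the grid cubes of side $R$ meeting $n^{1/d}A_j$ have total volume $n|A_j|+o(n)$. Extend the integral and the sum to these cubes, at expected cost $o(1)$, and maximize separately in each cube. Let $n\to\infty$ and then $R\to\infty$. Step 1 gives the bound

$$
\theta_j^d|A_j|\,\Psi(a_j,\theta_j)\le\int_{K_j}\Psi(a,\theta)\,dP+O(\epsilon)P(K_j).
$$

Sum over the pieces and let $\epsilon\to0$. ∎

To remove the bound on $\phi$, define

$$
\Omega_k=\{x:\ |x|\le k,\ P(B(x,r))\ge r^d/k\text{ for all }r\le1\}.
$$

These sets increase to $\{p>0\}$ up to a null set. Call a probability density $w$ with respect to $P$ *tame* if it is bounded and vanishes outside some $\Omega_k$.

**Lemma 3.** *For tame $w$ and fixed $T$,*

$$
\sup\Big\{\int\phi^{3/2}w\,dP:\ \phi\in\mathcal L_n,\ \|\phi\|_n\le T\Big\}=O_P(1).
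$$

**Proof:** To break ties, append to each point an independent coordinate that is uniform on $[0,n^{-1/d}]$. Let $v_i/n$ be the probability of the Voronoi cell of the $i$-th lifted sample, and let $r_n(y)=\min_i|y-X_i|$. If the lift of $y$ lies in cell $i$, then

$$
\phi(y)\le\phi(X_i)+n^{1/d}r_n(y)+1 .
$$

With probability tending to one, $r_n\le1$ on $\Omega_k$. For $y\in\Omega_k$ and $s\le n^{1/d}$, we have $\mathbb P(n^{1/d}r_n(y)>s)\le e^{-s^d/k}$. Hence $\int(n^{1/d}r_n)^{3/2}w\,dP=O_P(1)$. By Hölder,

$$
\frac1n\sum_iv_i\,\phi(X_i)^{3/2}\le\Big(\frac1n\sum_iv_i^4\Big)^{1/4}T^{3/2}.
$$

It remains to bound $\mathbb Ev_1^4$. This is $n^4$ times the probability that four new lifted points all fall in cell 1. In that event, the first sample is among the four nearest neighbours of each of them, within all $n+4$ points. Cover $\mathbb R^{D+1}$ by cones of angle less than $\pi/3$ with apex at the first sample. Each cone contains at most four points with this property [13], so there are at most $c_D$ in total. By exchangeability, the probability is at most $\binom{c_D}4/\binom{n+3}4=O(n^{-4})$. ∎

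A *certificate* for $w$ is a pair of nonnegative functions $u\in L^2(P)$ and $c\in L^1(P)$ with $\|u\|^2<\beta$ and, almost everywhere,

$$
w(x)\,t\le u(x)N_{\theta(x)}(t)+c(x)\qquad\text{for all }t\ge0 .
$$

**Proposition 2.** *If a tame $w$ has a certificate $(u,c)$, then $n^{1/d}L_n(wP)\le\int c\,dP+o_P(1)$.*

**Proof:** For $\lambda>0$, the certificate gives $\Psi(2\lambda w,\theta)\le\lambda^2u^2+2\lambda c$. By Lemma 2, uniformly over $\phi\in\mathcal L_n$ with $\phi\le M$,

$$
\int\phi w\,dP\le\frac{\|\phi\|_n^2}{2\lambda}+\frac{\lambda\|u\|^2}2+\int c\,dP+o_P(1).
$$

Minimizing over arbitrarily fine finite grids of $\lambda$ gives, uniformly over the same functions,

$$
\int\phi w\,dP\le\|u\|\,\|\phi\|_n+\int c\,dP+o_P(1).\tag{9}
$$

Fix $T$ with $(\sqrt\beta-\|u\|)T>\int c\,dP+1$. Apply (9) to $\min(\phi,M)$, and use $(\phi-M)_+\le M^{-1/2}\phi^{3/2}$ with Lemma 3. Letting $M\to\infty$ shows that (9) holds uniformly over $\|\phi\|_n\le T$.

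On that set, the objective in (1) is therefore at most $\int c\,dP+o_P(1)$. With probability tending to one, it is negative whenever $\|\phi\|_n=T$. It is then negative for $\|\phi\|_n>T$ as well, because it is homogeneous and $T\phi/\|\phi\|_n\in\mathcal L_n$. ∎

### Selection

**Proof of Theorem 2:** *Step 1: the scalar problem.* The function $S$ is convex, vanishes on $[0,h_0]$, and is positive beyond $h_0$. There it is $C^1$ with $S'=hZ/S$, by (5).

For bounded $g\ge0$, the ratio $N_\theta(h_0+sg)/s$ converges boundedly as $s\downarrow0$. The limit is $g\mathbf 1_{p=\infty}$ if $\bar p=\infty$, and $V^{-1/2}g\mathbf 1_{p=\bar p}$ otherwise. Thus $S'(h_0+)=\sqrt m$. Also $S'(\infty)=\sqrt{P(p>0)}>\beta^{-1/2}$, so $\Lambda$ is finite.

In case (a), the equation $S'(h)=\beta^{-1/2}$ has a solution $h_*$, and $\Lambda=h_*-\sqrt\beta S(h_*)$. In cases (b) and (c), $\Lambda=h_0$. As a function of $\sqrt\beta$, the value $\Lambda(\beta)$ is convex and finite for $\beta>1/P(p>0)$, and hence continuous there.

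*Step 2: the loss.* We claim that for every $\epsilon>0$, some tame density has a certificate with $\int c\,dP\le\Lambda+\epsilon$.

In cases (a) and (b), take $\beta'<\beta$ close to $\beta$, so that $m<1/\beta'<P(p>0)$. Let $h$ solve $S(h)=\sqrt{\beta'}\,hZ(h)$, and put

$$
w=\frac{\Phi(h\theta)}{Z(h)},\qquad u=\frac{N_\theta(h)}{hZ(h)},\qquad c=wh-uN_\theta(h).
$$

Where $u>0$, (5) gives $w=u\,\partial_hN_\theta(h)$. Where $u=0$, also $w=c=0$. Convexity of $N_\theta$ now gives the certificate inequality, and $t=0$ shows that $c\ge0$. Moreover $\|u\|^2=\beta'$ and $\int c\,dP=\Lambda(\beta')$. Restricting $w$ to a large $\Omega_k$ and renormalizing proves the claim.

In case (c), take any $A\subset\Omega_k\cap\{p=\bar p\}$ with $P(A)>V/\beta$. There are infinitely many essentially different such sets for large $k$, since $P$ has no atoms there. By (5), the density $w=\mathbf 1_A/P(A)$ has the certificate $(\sqrt Vw,\ h_0w)$, and $\int c\,dP=\Lambda$.

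Proposition 2 and (G2) now give $n^{1/d}L_n(\hat Q_n)\le\Lambda+o_P(1)$. Proposition 1 with constant $h$ gives the reverse inequality. Applied to a singleton class, it also gives $n^{1/d}L_n(Q)\ge\Lambda-o_P(1)$ for every fixed $Q$. Hence each $P(\cdot\mid A)$ above satisfies (G2), which proves (c).

*Step 3: the minimizer.* By Proposition 1 and Step 2, every bounded Lipschitz $h\ge0$ satisfies

$$
\int h\,d\hat Q_n\le\Lambda+\sqrt\beta\,\|N_\theta(h)\|+o_P(1).\tag{10}
$$

Let $f$ be bounded and Lipschitz. In case (a), take $h=h_*+\delta f$ with $|\delta|$ small. By (5) and the equation for $h_*$,

$$
\sqrt\beta\,\|N_\theta(h)\|=\sqrt\beta\,S(h_*)+\delta\int f\,dQ^*+o(\delta).
$$

So (10) becomes

$$
\delta\int f\,d\hat Q_n\le\delta\int f\,dQ^*+o(\delta)+o_P(1).\tag{11}
$$

In case (b), take $h=h_0+s(1+\delta f)$. By Step 1 and $\beta m=1$, as $s\downarrow0$,

$$
\sqrt\beta\,\|N_\theta(h)\|/s\ \to\ \|1+\delta f\|_{L^2(Q^*)}=1+\delta\int f\,dQ^*+O(\delta^2).
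$$

This gives (11) again. Using both signs of $\delta$, we conclude that $\int f\,d\hat Q_n\to\int f\,dQ^*$ in probability. ∎

### Neural generators

**Proof of Theorem 3:** The networks have $O(n^{2\alpha}\log^2n)$ parameters. In the supremum norm, their output is Lipschitz in the parameters with constant $\exp(O(\log^3n))$. The logarithm of the covering number is thus $O(n^{2\alpha}\log^5n)=o(n)$, which proves (G1).

For (G2), take a tame $w_0$ with a certificate satisfying $\int c\,dP\le\Lambda+\epsilon$, from Step 2 above. After truncating and renormalizing, we may assume that $w_0P$ lives on compact parts of finitely many charts of dimension at most $d$. We may also assume $\int c\,dP\le\Lambda+2\epsilon$.

In each chart, replace the density by its averages over small dyadic cubes. The resulting $w$ is tame and arbitrarily close to $w_0$ in $L^2(P)$. On the compact sets involved, $\theta$ is bounded below. By (5), a sufficiently close $w$ has the certificate

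$$
\big(u+\sqrt V\,|w-w_0|,\ \ c+\kappa|w-w_0|/\theta\big),
$$

whose second entry has integral at most $\Lambda+3\epsilon$. The measure $wP$ is a finite mixture of images of uniform measures on cubes under smooth maps $\psi_l$.

Theorem 5 of [17] implies that a $C^\infty$ function on a cube is approximated within $n^{-2}$ by a ReLU network of depth $O(\log n)$ and width $O(n^{\alpha/2})$, with parameters bounded by one. Let $\tilde\psi_l$ be such approximations. After a translation, they take values in $[0,A]^D$ for a constant $A$. Partition $[0,1]$ into intervals $I_l$ whose lengths are the mixture weights, and let $z_0$ be the spare latent coordinate. The network

$$
\sum_l\big(\tilde\psi_l(z)-An^2\operatorname{dist}(z_0,I_l)\big)_+
$$

belongs to our class for large $n$. Its law is within $O(n^{-2})$ of $wP$. Proposition 2 therefore gives

$$
n^{1/d}L_n(\hat Q_n)\le\Lambda+3\epsilon+o_P(1).
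$$

Since $\epsilon$ is arbitrary and every fixed $Q$ has $n^{1/d}L_n(Q)\ge\Lambda-o_P(1)$, (G2) follows. ∎

### Applications

**Proof of Corollaries 1–3:** In Corollary 1, Lebesgue differentiation gives $p=\infty$ almost everywhere for $P^c$, and $0<p<\infty$ almost everywhere for $P^a$. Thus $m=1-\gamma=1/\beta$, and Theorem 2(b) applies.

The other two corollaries fall under case (a). Put $\nu=N_\theta(h_*)/h_*$, and abbreviate $\Phi=\Phi(h_*\theta)$ and $Z=Z(h_*)$. Theorem 1 and the equation for $h_*$ give

$$
\nu^2\le\Phi,\qquad \Phi\le\nu\le\sqrt V\,\Phi,\qquad \int\nu^2dP=\beta Z^2 .
$$

Hence $Z\le1/\beta$ and $\beta/V\le\|\Phi/Z\|^2\le\beta$. The rest of Corollary 3 follows from (3) and the strict monotonicity of $\Phi$.

In Corollary 2, $\Phi=\nu=1$ on the outliers, so $\gamma'=\gamma/Z\ge\beta\gamma$. The equation for $h_*$ involves only the law of $\theta$ under $P$, which does not depend on $P^a$. If $P^c$ is uniform, then $r=(\nu/\Phi)^2\in[1,V]$ is constant on the clean part, and the equation reads

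$$
\frac{\gamma'^2}{\gamma}+r\,\frac{(1-\gamma')^2}{1-\gamma}=\beta .
$$

For $\beta=1/(1-\gamma)$, this rearranges to $(\gamma'-\gamma)^2=\gamma^2-(r-1)\gamma(1-\gamma')^2$, which gives the stated bounds. ∎
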